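# A Short Convergence Proof for a Direct Active Set Algorithm for Quadratic Programs with Simple Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Coleman and Hulbert proved that their active set algorithm for minimizing a quadratic subject to finite simple bounds stops, in exact arithmetic, after finitely many steps. The final point satisfies the first and second order necessary conditions and has a positive definite reduced Hessian. We give a simpler proof of this theorem, assuming neither convexity nor nondegeneracy. The key observation is that, once a variable has been freed, the iterate cannot move without lowering the quadratic. This follows from the stopping test of the preceding iteration, so no formula for the decrease and no property of a matrix factorization is needed.

**Keywords:** quadratic programming, active set methods, finite termination, degeneracy, simple bounds

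**Subject Classification:** AMS/MOS: 90C20, 65K05

## 1 Introduction

### 1.1 The problem

We consider the problem

$$\min\ q(x)=\tfrac12x^TAx+b^Tx,\qquad -1\le x\le 1, \tag{1}$$

where $A$ is any symmetric $n\times n$ matrix. An affine change of variables brings any finite bounds $l<u$ to this form. Coleman and Hulbert [3] developed an algorithm *GSA* for (1) from the methods of Fletcher and Jackson [5] and Gill and Murray [6]. Its convergence theorem [3, Theorem 2.3] states that it terminates at a point that satisfies the necessary conditions for a local minimum and has a positive definite reduced Hessian.

The substance of the theorem is that freeing a variable leads to progress, although steps may have length zero and directions may have curvature zero. The proof in [3] follows the reduced gradient through a run of zero steps and bounds the length of the run. It then estimates the decrease in $q$ twice: with the inverse of the reduced Hessian for a Newton step, and with the triangular form of its factor otherwise.

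We ask instead what happens if $q$ does not decrease. Any move would then trace a segment on which $q$ is constant, and two lines show that no such segment leaves the current point. Hence the point stays where it is, and the free set shrinks. This removes the two estimates, the use of the factorization, and the separate count of zero steps. The argument also covers every choice of nonascending direction of nonpositive curvature and every way of breaking ties.

Several ingredients are not new. Counting the stationary points of faces, and measuring progress first by $q$ and then by the number of free variables, are standard. The sign argument showing that the freed variable does not block a step comes from [3, Lemma 2.2]. It has a least squares counterpart in Lawson and Hanson [8, Lemma 23.17], which Dessole, Dell'Orto and Marcuzzi [4] extend to blocks of variables. Freeing a variable only where the reduced Hessian is positive definite is the principle behind inertia-controlling methods; see Gill and Wong [7]. Our contribution is to use that definiteness, through the constant segment argument, in place of an analysis of the individual directions.

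Other finite termination proofs obtain progress from a different algorithm or from an extra hypothesis. Calamai and Moré [2] use gradient projection steps. Qu, Sun and Xu [9] solve convex quadratic programs as subproblems. Rontsis, Goulart and Nakatsukasa [10], who treat norm constrained problems, assume that every iteration moves. These results do not apply to *GSA* as it stands.

The rest of this section fixes notation. Section 2 states the algorithm and proves the theorem without using any outside result. Section 3 records, for completeness, a direct proof of the storage theorem of [3]. Section 4 concludes.

### 1.2 Notation and Background

Arithmetic is exact throughout. We write $g=g(x)=Ax+b$. For an index set $F$, the corresponding subvector of $g$ is $g_F$ and the corresponding principal submatrix of $A$ is $A_F$. We write $A_F>0$ when $A_F$ is positive definite. For any direction $s$,

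$$q(x+\theta s)-q(x)=\theta\,g^Ts+\tfrac12\theta^2\,s^TAs. \tag{2}$$

With $F^*=\{i:|x_i|<1\}$, the necessary conditions for a feasible $x$ to be a local minimum are

$$g_i=0\ \text{ for } i\in F^*,\qquad x_ig_i\le0\ \text{ for } i\notin F^*,\qquad A_{F^*}\text{ positive semidefinite}. \tag{3}$$

A *state* is a pair $(x,F)$ with $x$ feasible and $|x_i|=1$ for all $i\notin F$. The variables in $F$ are *free* and the others are *bound*. A free variable may lie at a bound. We call a state *settled* if

$$g_F=0\quad\text{and}\quad A_F>0.$$

By convention, a state with $F=\emptyset$ is settled.

## 2 The Active Set Algorithm

### 2.1 The Algorithm

A *step* is taken from an unsettled state $(x,F)$. It uses a direction $s\ne0$ that vanishes outside $F$, and replaces $x$ by $x+\alpha s$.

* If $A_F>0$, then $A_Fs_F=-g_F$, and $\alpha$ is the largest feasible step length in $[0,1]$.
* Otherwise $s$ satisfies $g^Ts\le0$ and $s^TAs\le0$, and $\alpha\ge0$ is the largest feasible step length.

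A *full Newton step* is a step of the first kind with $\alpha=1$. It produces a settled state. Every other step is stopped by a *blocking* variable, that is, an index $i$ with $s_i\neq0$ and $x_i+\alpha s_i=\operatorname{sign}s_i$. Such a step binds at least one blocking variable. We also allow it to bind any other variables that lie at a bound after the move.

No step goes uphill, because the derivative of (2) satisfies

$$g^Ts+\theta\,s^TAs\le0\qquad\text{for }0\le\theta\le\alpha. \tag{4}$$

Indeed, the left side equals $(\theta-1)s^TAs$ for a step of the first kind, and both of its terms are nonpositive for a step of the second kind.

Figure 1 gives the algorithm. We call one execution of the body of the outer loop a *pass*.

```
Choose an initial state (x, F).
while (x, F) is not settled do take a step.

while some bound variable t has x_t g_t > 0 do
    choose such a t and add it to F.
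    while (x, F) is not settled do take a step.
enddo
```

Figure 1: The Active Set Algorithm

The algorithm *GSA* is the instance of Figure 1 that makes the following choices. It finds an initial state with $A_F>0$ by one greedy Cholesky factorization, and it frees the eligible $t$ with the largest $|g_t|$. In a pass, $A_{F\setminus\{t\}}$ is always positive definite, being a principal submatrix of the preceding settled reduced Hessian. So if $A_F$ is not positive definite, ordering $t$ last gives $A_F=L\operatorname{diag}(1,\dots,1,\tau)L^T$ with $L$ nonsingular and lower triangular and $\tau\le0$. *GSA* then solves $L^Ts_F=\pm e_{|F|}$, choosing the sign so that $g^Ts\le0$. This gives $s\neq0$ and $s^TAs=\tau\le0$, as required. Its permutations and factorization updates affect only how the data are stored. The proof below uses none of these choices.

### 2.2 A Proof of Convergence

**Lemma 2.1** *From any state, a settled state is reached in at most $n$ steps.*

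**Proof:** Each step either settles the state or shrinks $F$, and a state with $F=\emptyset$ is settled. ∎

**Lemma 2.2** *Each pass either lowers $q$, or leaves $x$ unchanged and ends with fewer free variables than it began with.*

**Proof:** Let the pass begin at the settled state $(\hat x,E)$ and free $t$. Put $\hat g=g(\hat x)$, so that $\hat x_t\hat g_t>0$. Every direction $s$ used in the pass vanishes outside $E\cup\{t\}$, and $\hat g_E=0$. Hence

$$\hat g^Ts=\hat g_ts_t. \tag{5}$$

Suppose the pass does not lower $q$. By (4), $q$ is then constant along each of its steps.

*The point does not move.* Otherwise, consider the first step of positive length, which starts at $\hat x$. The polynomial (2) vanishes on an interval, so $\hat g^Ts=0$ and $s^TAs=0$. By (5), the first equation gives $s_t=0$. Since $A_E>0$, the second then gives $s=0$, a contradiction.

*The free set shrinks.* Since $x$ remains $\hat x$ and $\hat g_t\ne0$, the pass must bind $t$ in order to end. The step that does so also binds a blocking variable. This variable is not $t$, for then $\hat x_t=\operatorname{sign}s_t$ and (5) would give $\hat g^Ts=\hat x_t\hat g_t|s_t|>0$, contrary to (4). So the pass binds both $t$ and a member of $E$. ∎

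**Theorem 2.3** *For every symmetric $A$ and every $b$, the algorithm of Figure 1, and in particular GSA, stops after at most $n3^n$ steps. Its final state satisfies (3) and $A_F>0$.*

**Proof:** A settled state is determined by specifying whether each variable is free, bound at $1$, or bound at $-1$, because $g_F=0$ is then a nonsingular system for $x_F$. So there are at most $3^n$ settled states. By Lemma 2.2, every pass decreases $(q(x),|F|)$ lexicographically, so no settled state recurs. Lemma 2.1 now gives the bound.

The final state has $g_F=0$, $A_F>0$, and $x_ig_i\le0$ for all $i\notin F$. Since $F^*\subseteq F$, conditions (3) follow, with $A_{F^*}>0$. ∎

The second alternative in Lemma 2.2 is there only to accommodate arbitrary tie breaking. If $t$ is bound only when it is blocking, the last paragraph of that proof rules this alternative out. Every pass then lowers $q$, which recovers [3, Lemma 2.2].

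## 3 The Data Structure

The sparse implementation in [3] rests on a second theorem, independent of convergence, which was also observed by Björck [1]. It says that the storage for one Cholesky factor of full order serves for every free set. In [3] it is deduced from the path characterization of fill due to Rose, Tarjan and Lueker [11]. It can also be read directly from the rule for symbolic factorization. This argument is routine, and we claim no novelty for it.

List $F$ in increasing order, and label rows and columns by their indices in $A$. Symbolic factorization builds the set $\eta(L_F)$ of structural nonzeros column by column. For $i\ge j$ in $F$, it includes $(i,j)$ exactly when

* $i=j$ or $a_{ij}\ne0$, or
* some $k\in F$ with $k<j$ has $(i,k),(j,k)\in\eta(L_F)$.

When $A_F>0$, induction on $j$ in the recurrence

$$l_{ij}l_{jj}=a_{ij}-\sum_{k\in F,\ k<j}l_{ik}l_{jk}$$

shows that the Cholesky factor $L_F$ vanishes outside $\eta(L_F)$. We write $\eta(L)$ for the set obtained when $F=\{1,\dots,n\}$.

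**Theorem 3.1** *For every $F$ listed in increasing order, $\eta(L_F)\subseteq\eta(L)$.*

**Proof:** We use induction on the column $j$. If $(i,j)$ enters $\eta(L_F)$ by the first rule, it enters $\eta(L)$ by the same rule. If it enters by the second, then $(i,k)$ and $(j,k)$ lie in $\eta(L)$ by induction, and therefore so does $(i,j)$. ∎

## 4 Conclusion

The convergence of *GSA* follows from the definition of a settled state and two properties of a step: it never goes uphill, and it either settles the state or binds a blocking variable. The two conditions that define a settled state exclude a constant segment after a variable is freed. The condition $g_F=0$ forces the new variable to stay fixed along such a segment, and $A_F>0$ then forces the others to stay fixed as well.

As in [3], the conclusion is that the necessary conditions hold. At a degenerate point they need not imply a local minimum. We have not treated the projection and trust region variants of [3, Sections 4 and 5].
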